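# How many frequencies does a consistent goodness-of-fit test on the hypersphere need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The characteristic function tests of Ebner, Henze and Meintanis for data on the unit sphere of $\mathbb R^d$ may be based on a countable set of frequencies. We study how sparse a symmetric, uniformly separated set can be if the test is to remain consistent against every alternative. For $d\ge6$, the critical growth exponent is exactly one. A suitable set with $O(R/\sqrt{\log R})$ frequencies of norm at most $R$ suffices. If there are only $O(R^\beta)$ such frequencies, with $\beta<1$, the test is inconsistent for every null density that is bounded away from zero. For $d=3,4,5$, we prove inconsistency when $\beta$ is below $1/3$, $1/2$ and $2/3$, respectively. The circle behaves differently: there, $O(R^{2/3}\log^3R)$ frequencies suffice.

## 1. Introduction

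Write $S$ for the unit sphere of $\mathbb R^d$, $d\ge2$, in the Euclidean norm $\|\cdot\|$. Let $\sigma$ be the uniform distribution on $S$, and put $e_t(x)=\exp(\mathrm it^\top x)$. Suppose that $X_1,\dots,X_n$ are independent observations with $\sigma$-density $f$ and characteristic function (CF) $\varphi$. To test $H_0:f=f_0$, where $f_0$ has CF $\varphi_0$, Ebner, Henze and Meintanis [3] draw an artificial sample of size $m$ from $f_0$ and reject for large values of
$$
T_{n,m}=\frac{mn}{m+n}\int_M|\varphi_n(t)-\psi_m(t)|^2\,\mu(\mathrm dt).
$$
Here, $\varphi_n$ and $\psi_m$ are the empirical CFs of the two samples, and $\mu$ is a finite symmetric measure on a symmetric set $M=-M$.

The theory in [3] explicitly admits countable sets $M$, such as the grid $\mathbb Z^d$. We consider this case, with positive mass at each point of $M$. By Theorem 2.2 of [3], $T_{n,m}\to\infty$ almost surely if $\varphi$ and $\varphi_0$ differ somewhere on $M$. Call $M$ *determining* if no nonzero finite complex measure on $S$ has a Fourier transform that vanishes on $M$. Such a set yields consistency against every alternative. The grid is determining, since $S\subset(-\pi,\pi)^d$.

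We ask how far the set of frequencies can be thinned. Put
$$
N_M(R)=\#\{t\in M:\|t\|\le R\},
$$
and call $M$ *separated* if the distances between its points are bounded away from zero. The grid has $N_M(R)\asymp R^d$, and a count of spherical harmonics suggests that $R^{d-1}$ frequencies might be needed. Far fewer suffice. Let
$$
\beta_3=\tfrac13,\qquad\beta_4=\tfrac12,\qquad\beta_5=\tfrac23,\qquad\beta_d=1\quad(d\ge6).\tag{1.1}
$$
We prove the following.

- Let $d\ge3$, and let $M$ be symmetric and separated, with $N_M(R)=O(R^\beta)$ for some $\beta<\beta_d$. If $f_0$ is bounded away from zero, there are fixed alternatives whose limiting power is at most the level plus any given $\varepsilon>0$ (Theorem 3.1 and Corollary 3.2).
- In every dimension, some subset of $\mathbb Z^d$ with $N_M(R)=O(R/\sqrt{\log R})$ is determining (Theorem 4.1). Thus $\beta_d=1$ is optimal for $d\ge6$.
- On the circle, some separated set with $N_M(R)=O(R^{2/3}\log^3R)$ is determining (Theorem 4.3).

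The first statement is the main result. Its analogue for a solid ball is elementary. If $\sum_{t\in M\setminus\{0\}}\|t\|^{-1}<\infty$, an infinite convolution of two-point measures produces the required zeros. This argument is unavailable on a sphere, and the third statement shows that its conclusion can fail there. The difficulty is that $e_t$ stops oscillating at the points $\pm t/\|t\|$, and these points may be dense in $S$.

In harmonic analysis, $S$ and a determining set are said to form a Heisenberg uniqueness pair, a notion due to [7]. For the circle and the sphere, earlier work treats lines, hyperplanes and other curves or surfaces; see [4, 6, 13, 17]. Discrete sets have been studied for the hyperbola [7, 16] and the parabola [5]. The closest lower bound is that of Iosevich, Lai, Liu and Wyman [9]. They show that a lower frame inequality in $L^2(\sigma)$ forces $\sum_{t\ne0}\|t\|^{1-d}=\infty$. That hypothesis is much stronger than uniqueness, and we know of no earlier growth bound for the sphere that assumes uniqueness alone. Our alternatives are chosen after $M$, so there is no conflict with tests based on random frequencies [2], which detect each fixed alternative almost surely.

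Section 2 collects some estimates for exponentials on the sphere. The lower bound is proved in Section 3, and Section 4 contains the constructions. Section 5 lists what remains open.

## 2. Auxiliary results

Let $d\ge3$ and $p=d-1$. We write $B(x,r)=\{y\in S:\|y-x\|\le r\}$ for a cap, $\mathcal P_L$ for the polynomials of degree at most $L$ on $S$, and $\pi_x$ for the orthogonal projection onto $x^\perp$. For a great subsphere $\Pi$, possibly $S$ itself, $\sigma_\Pi$ is its uniform distribution and $\pi_{x,\Pi}$ is the projection onto its tangent space at $x\in\Pi$. Its complexification is $\Pi_{\mathbb C}=\{\zeta\in\operatorname{span}_{\mathbb C}\Pi:\zeta^\top\zeta=1\}$.

Fix $0<\delta\le1/10$ and $0<\kappa\le\delta/100$. All statements that involve the parameter $\lambda$ are meant for sufficiently large $\lambda$. Constants $c,C>0$ may change from line to line and never depend on $\lambda$. In an expression $\lambda^{C\kappa}$, the constant depends on $d$ only.

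We first construct a low-pass filter from fast decreasing polynomials (cf. [10]).

**Lemma 2.1.** *There is a polynomial $\gamma$ of degree at most $\lambda$ such that the operator $\Gamma g(x)=\int\gamma(x^\top y)g(y)\,\sigma(\mathrm dy)$ is the identity on $\mathcal P_{20\lambda^{1-\kappa}}$, and*
$$
\int|\gamma(x^\top y)|\,\sigma(\mathrm dy)\le1+\lambda^{-\kappa/2},\qquad|\gamma(x^\top y)|\le\lambda^C\exp(-\lambda^{1-2\kappa}\|x-y\|).
$$

**Proof.** For large $L$, put $r=\lfloor L/(2\log L)\rfloor$, $r_i=\lceil r/i\rceil$ and
$$
\vartheta_L(\cos\theta)=\prod_{i=1}^r\left(\frac{\sin(r_i\theta/2)}{r_i\sin(\theta/2)}\right)^2.
$$
This polynomial has degree at most $L$, and $0\le\vartheta_L\le\vartheta_L(1)=1$ on $[-1,1]$. At $x^\top y$, the factors with $i\le r\|x-y\|/4$ are at most $1/4$. Hence
$$
\vartheta_L(x^\top y)\le4\exp\big(-L\|x-y\|/(10\log L)\big).\tag{2.1}
$$
Bernstein's inequality gives $\int\vartheta_L(x^\top y)\,\sigma(\mathrm dy)\ge cL^{-p}$.

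Let $U$ be the Markov operator with kernel proportional to $\vartheta_\lambda$. By (2.1), its mean displacement is at most $\lambda^{-1}\log^C\lambda$. Put $L=20\lambda^{1-\kappa}$, and let $V$ be the operator whose kernel $v$ is $\vartheta_L$ times the reproducing kernel of $\mathcal P_{2L}$. Then $V$ is the identity on $\mathcal P_L$, and $v$ has degree at most $3L$. As the reproducing kernel is $O(L^p)$, we have $\|v\|_1\le\log^C\lambda$.

Set $\Gamma=U+(I-U)V$, which is the identity on $\mathcal P_L$. By the Bernstein inequality $\|\nabla v\|_1\le CL\|v\|_1$, the kernel of $(I-U)V$ has $L^1$-norm at most $\lambda^{-\kappa}\log^C\lambda$. The pointwise bound follows from (2.1) and the triangle inequality. ∎

The next lemma is a form of the principle of nonstationary phase.

**Lemma 2.2.** *Let $x\in\Pi$, $0<\rho\le1/100$ and $0<N\le A$. Suppose that $|a|\le e^{-N}$ on $\Pi\setminus B(x,\rho)$, and that $a$ extends holomorphically to $\{\zeta\in\Pi_{\mathbb C}:\|\zeta-x\|<10\rho\}$ with $|a|\le e^A$. There is an absolute constant $C_1$ such that*
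$$
\|\pi_{x,\Pi}t\|\ge C_1(\rho\|t\|+A/\rho)\quad\text{implies}\quad\Big|\int ae_t\,\mathrm d\sigma_\Pi\Big|\le2e^{-N}.
$$

**Proof.** Let $u$ be the direction of $\pi_{x,\Pi}t$. The measure $\sigma_\Pi$ is a mixture of uniform distributions on the circles $y(\theta)=r(x\cos\theta+u\sin\theta)+y'$, where $y'\perp x,u$. If $\|y'\|>\rho$, then $|a|\le e^{-N}$ on the whole circle. Otherwise this bound holds for $2\rho\le|\theta|\le\pi$, and $a(y(\theta))$ is holomorphic on the rectangle $|\operatorname{Re}\theta|\le4\rho$, $0\le\operatorname{Im}\theta\le\rho$. With $\phi(\theta)=t^\top y(\theta)$, we have on this rectangle
$$
|e_t(y(\theta))|=\exp\big(-\phi'(\operatorname{Re}\theta)\sinh\operatorname{Im}\theta\big),\qquad\phi'(\operatorname{Re}\theta)\ge\frac{C_1A}{2\rho}.
$$
Replace the segment $[-3\rho,3\rho]$ by the other three sides of the rectangle of height $\rho$ above it. On the top side, $|ae_t|\le e^{-N}$. On the vertical sides, the two-constants theorem in the rectangles above $\pm[2\rho,4\rho]$ gives $\log|a|\le-N+CA\operatorname{Im}\theta/\rho$. So $|ae_t|\le e^{-N}$ on the entire contour if $C_1$ is large. ∎

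Call a function $a$ on $\Pi$ a *packet at $x$* if
$$
|a(y)|\le\exp(-\lambda\|y-x\|^2/8),\qquad y\in\Pi,
$$
and if $a$ extends holomorphically to $\{\zeta\in\Pi_{\mathbb C}:\|\zeta-x\|<1/10\}$ with $|a(\zeta)|\le\exp(3\lambda\|\zeta-x\|^2)$.

**Lemma 2.3.** *Let $R\ge\lambda$, $\lambda^\delta\le k\le\lambda^{1-5\delta}$, $kR^2\le\lambda^{3+4\kappa}$ and $\|t\|\le R$.*

*(a) If $\|\pi_xt\|\ge\lambda^{1+3\kappa}/2$, then $|\Gamma e_t(x)|\le e^{-3k}$.*

*(b) Let $a$ be a packet at $x\in\Pi$, and let $\xi\in\mathbb R^d$. For a suitable constant $C_2$, each of the conditions*
$$
\|\pi_xt\|\ge\lambda^{1+3\kappa},\qquad\|\pi_{x,\Pi}(t-\xi)\|\ge C_2\sqrt{k/\lambda}\,(R+\|\xi\|)\tag{2.2}
$$
*implies $|\int ae_{-\xi}\,\Gamma e_t\,\mathrm d\sigma_\Pi|\le e^{-2k}$.*

**Proof.** Put $\rho=5\sqrt{k/\lambda}$, so that $\rho R\le5\lambda^{1+2\kappa}$. Outside $B(x,\rho)$, we have $|a(y)|\le e^{-3k}$ and $|\gamma(x^\top y)|\le e^{-4k}$.

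If $\zeta\in S_{\mathbb C}$ and $\|\zeta-x\|<10\rho$, then $|x^\top\zeta-1|\le50\rho^2$. Bernstein's bound for the growth of a polynomial off $[-1,1]$ gives $|\gamma(x^\top\zeta)|\le e^{C\lambda\rho}$. Lemma 2.2 with $A=C\lambda\rho$ and $N=4k$ now yields (a).

Under the first condition in (2.2), part (a) applies at every point of $B(x,\rho)$. Since $|\Gamma e_t|\le2$ everywhere, the assertion follows.

For the second condition, consider the orthogonal matrix $G_y=(x+y)(x+y)^\top/(1+x^\top y)-I$, which maps $x$ to $y\ne-x$. We have
$$
\Gamma e_t(y)=e_t(y)\int\gamma(x^\top y')\exp\big(\mathrm it^\top G_y(y'-x)\big)\,\sigma(\mathrm dy').
$$
The points $y'\notin B(x,\rho)$ contribute at most $e^{-4k}$. For $y'\in B(x,\rho)$, the exponential has modulus one at real $y$. It is holomorphic and at most $e^{CR\rho^2}$ on the complex $10\rho$-neighbourhood of $x$. Apply Lemma 2.2 to its product with $a$, with frequency $t-\xi$, $A=CR\rho^2$ and $N=3k$, and integrate over $y'$. ∎

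We also need packets that annihilate many exponentials exactly. Removing exponentials by first-order operators is familiar from the proof of the Turán–Nazarov inequality [14]. The operator used here is a form of the Newman–Penrose operator [15], and the quadratic polynomials $b_v$ below also appear in [8].

**Lemma 2.4.** *Let $\Pi$ be a great 2-sphere and $x\in\Pi$. Let $V_1,V_2$ be disjoint finite sets of vectors of norm at most $\lambda$, with*
$$
\#V_1\le\frac\lambda{100},\qquad\|\pi_{x,\Pi}v\|\ge\frac1\lambda\quad(v\in V_1),\qquad\sum_{v\in V_2}\|\pi_{x,\Pi}v\|^{-2}\le\frac1{400\lambda}.
$$
*Then there is a packet $a$ at $x$ such that $\int ae_v\,\mathrm d\sigma_\Pi=0$ for each $v\in V_1\cup V_2$, and $\int a\,\mathrm d\sigma_\Pi\ge\lambda^{-5\#V_1-2}$.*

**Proof.** Choose orthonormal coordinates on the span of $\Pi$ with $x=(0,0,1)$, and put
$$
z=\frac{y_1+\mathrm iy_2}{1+y_3},\qquad W=1+|z|^2,\qquad D=W^2\frac\partial{\partial\bar z}.
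$$
The operator $D$ commutes with multiplication by $z$. Since $\sigma_\Pi$ has density $\pi^{-1}W^{-2}$ in the $z$-plane, the transpose of $D$ is $-D$. With $\omega_v=v_1+\mathrm iv_2$, so that $|\omega_v|=\|\pi_{x,\Pi}v\|$, differentiation gives
$$
De_v=\mathrm ib_v(z)e_v,\qquad b_v(z)=\omega_v-2v_3z-\bar\omega_vz^2.
$$
Define
$$
F(z,u)=\prod_{v\in V_1\cup V_2}\left(1-\Big(\frac{u+2v_3z+\bar\omega_vz^2}{\omega_v}\Big)^2\right),\qquad g=F(z,\mathrm iD)W^{-\lambda}.
$$
There are at most $\lambda/80$ factors, so no boundary terms arise at $z=\infty$ when we integrate by parts. Thus, for each $t$,
$$
\int ge_t\,\mathrm d\sigma_\Pi=\int W^{-\lambda}F(z,b_t(z))e_t\,\mathrm d\sigma_\Pi.
$$
This vanishes for $t\in V_1\cup V_2$. For $t=0$ it equals $F(0,0)\int W^{-\lambda}\mathrm d\sigma_\Pi=1/(\lambda+1)$, because $W$ is radial.

Put $a=(17\lambda^4)^{-\#V_1}g$ and $A_v=16\lambda^2/|\omega_v|^2\ge16$. Expand $F$ into monomials and use
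$$
D^iW^{-\lambda}=\lambda(\lambda-1)\cdots(\lambda-i+1)(-zW)^iW^{-\lambda}.
$$
This gives $|g|\le W^{-\lambda}\prod_v(1+A_v|z|^2W^2)$. A factor is at most $17\lambda^4W^3$ for $v\in V_1$, and at most $W^{A_v+2}$ for $v\in V_2$. Since $\sum_{V_2}(A_v+2)\le\lambda/20$, we get
$$
|a(y)|\le W^{-\lambda/2}=(1-\|y-x\|^2/4)^{\lambda/2}.
$$
At a complex point with $u=\|\zeta-x\|<1/10$, the variables $z$ and $\bar z$ become independent, and both have modulus at most $u$. The same expansion gives $|g(\zeta)|\le e^{2\lambda u^2}\prod_v(1+A_vu^2)$, whence $|a(\zeta)|\le e^{3\lambda u^2}$. ∎

Finally, we quote a case of Kovrijkine's form of the Logvinenko–Sereda theorem [11, Theorem 1]. Suppose that a bounded continuous function $F$ on $\mathbb R$ has spectrum in $[-\rho,\rho]$, and that a measurable set $E$ fills at least half of each interval of length $L$. Then
$$
\sup_{\mathbb R}|F|\le e^{C(1+\rho L)}\sup_E|F|.\tag{2.3}
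$$

## 3. The lower bound

**Theorem 3.1.** *Let $d\ge3$, and let $M\subset\mathbb R^d$ be separated, with $N_M(R)=O(R^\beta)$ for some $\beta<\beta_d$, where $\beta_d$ is given in (1.1). For each $s\in M$ there is a constant $C_s$ such that every finite sum $P=\sum_{t\in M}c_te_t$ satisfies*
$$
|c_s|\le C_s\int|P|\,\mathrm d\sigma.
$$

The proof removes the frequencies of $P$ from the top down and smooths what remains. Each removal loses control of the function on some small caps. The main task is to regain control on the smallest of these caps before the next smoothing enlarges them. We do so along great subspheres that miss the other caps.

**Proof.** Let $(q,h)$ equal $(1,1)$, $(1,2)$, $(2,2)$ or $(2,3)$ according as $d=3$, $d=4$, $d=5$ or $d\ge6$. Then
$$
h\le\min(3,p-q),\qquad\beta_d=\min(q/2,h/3).
$$
We may assume $\beta>0$. Put $\delta=(\beta_d-\beta)/10$ and $\beta'=\beta+\delta=\beta_d-9\delta$, and take $\kappa$ sufficiently small in terms of $\delta$ and $d$. Let $\lambda_j=\exp((1-\kappa)^{-j})$, so that $\lambda_{j-1}=\lambda_j^{1-\kappa}$. Write $\Gamma_j$ for the operator of Lemma 2.1 with $\lambda=\lambda_j$, and put $M_j=\{t\in M:\|t\|\le\lambda_j\}$. Constants may depend on $M$, but not on $P$.

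*Step 1: Grouping the frequencies.* For $s\in M_j$, let $\ell_j(s)$ be the largest $\ell\in\{1,2,4,\dots\}$ such that at least $\ell$ points of $M$ lie within distance $(\ell\lambda_j^{1+\delta})^{1/2}$ of $s$. Any such $\ell$ satisfies $\ell\le C\lambda_j^\beta+C(\ell\lambda_j^{1+\delta})^{\beta/2}$, and hence $\ell\le C\lambda_j^\beta$. Put $k_j(s)=\lambda_j^\delta\ell_j(s)$. Then $\lambda_j^\delta\le k_j(s)\le C\lambda_j^{\beta'}$, and maximality gives
$$
\#\{t\in M:\|t-s\|\le r\}\le2r^2\lambda_j^{-1-\delta}\qquad\text{if }r\ge\sqrt{k_j(s)\lambda_j}.\tag{3.1}
$$

At *stage $j$*, write $\lambda=\lambda_j$ and partition $M$ into *classes*. These are the sets $\{t\in M_j:k_j(t)=k\}$, of type $(\lambda_j,k)$, and the sets $\{t\in M_i\setminus M_{i-1}:k_i(t)=k\}$ with $i>j$, of type $(\lambda_i,k)$. For a class of type $(R,k)$, put
$$
w=R\sqrt{k/\lambda}\ \ge\ \sqrt{kR}.
$$
Take a maximal subset of the class whose mutual distances exceed $2\sqrt{kR}$. The balls of radius $\sqrt{kR}$ about its points are disjoint, and each contains at least $kR^{-\delta}$ points of $M$, all of norm at most $2R$. So the class splits into at most $CR^{\beta'}/k$ *clusters* of diameter at most $4w$.

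Consider the classes with $kR^2\le\lambda^{3+4\kappa}$. There are $O(\log\lambda)$ of them, and they contain at most $\lambda^2$ points in total. Since $k^3=kR^2(k/R)^2\le C\lambda^{3+4\kappa-18\delta}$, they satisfy $k\le\lambda^{1-5\delta}$, and Lemma 2.3 applies to their points. Call one of their clusters *visible from $x$* if it contains a point $t$ with $\|\pi_xt\|<\lambda^{1+3\kappa}$. If $R>\lambda$, the points of the class have norm greater than $R^{1-\kappa}$. In that case a cluster is visible only from two antipodal caps of radius
$$
\theta_R=\lambda^{1+5\kappa}/R.\tag{3.2}
$$

A class and its points are called *active* if $kR^2\le\lambda^3$. All points of $M_j$ are active at stage $j$. Given $P$ with $\int|P|\,\mathrm d\sigma\le1$, let $P_j$ be the sum of its active terms, and put $Q_j=\Gamma_jP_j$. With $b_j=\prod_{i>j}(1+\lambda_i^{-\kappa/4})$, consider the following assertions.

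- $(A_j)$: $|c_t|\le\exp(k_j(t))$ for each $t\in M_j$.
- $(B_j)$: There are finitely many caps, with radii satisfying $\sum\rho_i^h\le\lambda_j^{-\delta}$, outside of which the integral of $|Q_j|$ is at most $b_j$.

Both hold for all sufficiently large $j$, depending on $P$, with no caps at all. We will show that, for $j$ beyond a threshold independent of $P$, the assertions $(B_j)$ and $(A_i)$, $i\ge j$, imply $(B_{j-1})$ and $(A_{j-1})$. The theorem then follows by downward induction.

Assume these assertions, and write $\lambda_-=\lambda_{j-1}$, $Q=Q_j$ and
$$
\Lambda=\lambda^{1-\delta},\qquad r_0=\lambda^{-1+4\kappa}.
$$
Notice that $b_j\le2$, and that $|c_t|\le e^k$ in each class of type $(R,k)$.

*Step 2: Exceptional caps.* Call an active class *crowded at $x$* if at least $K=\lambda^{-\kappa}(\Lambda/w)^q$ of its clusters are visible from $x$. Since $q\le2$, its total number of clusters divided by $K$ is at most
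$$
Z_R=C\lambda^{\kappa+2\delta}R^{\beta'}(R\lambda^{-3/2})^q.
$$
We have $Z_\lambda<1$, so a class with $R=\lambda$ is nowhere crowded.

If $R>\lambda$, take a maximal set of points at which the class is crowded and whose mutual distances exceed $2\theta_R$. By (3.2), each cluster is visible from at most two of them. Hence at most $2Z_R$ caps of radius $2\theta_R$ cover all points at which the class is crowded. The product $Z_R\theta_R^h$ is monotone in $R\in[\lambda,\lambda^{3/2}]$. Evaluating it at the endpoints gives
$$
Z_R\theta_R^h\le\lambda^{C\kappa+2\delta}\max\big(\lambda^{\beta'-q/2},\lambda^{(3\beta'-h)/2}\big)\le\lambda^{-6\delta}.
$$
Add these caps, for all active classes, to those in $(B_j)$. We obtain caps $B(y_i,\rho_i)$ with union $H$ such that
$$
\sum\rho_i^h\le2\lambda^{-\delta},\qquad\int_{S\setminus H}|Q|\,\mathrm d\sigma\le b_j.
$$

Let $\nu$ be the measure with mass $\rho_i^h$ at $y_i$, let $\eta=(\log\lambda)^{-2}$, and define
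$$
r(x)=\max\{u\ge0:\nu(B(x,u))\ge\eta u^h\},\qquad\rho(x)=\max(r(x),r_0).
$$
Then $\rho(x)=o(1)$ uniformly in $x$, and $r(x)\ge\rho_i$ on $B(y_i,\rho_i)$. In particular, if a class of type $(R,k)$ is crowded at $x$, then
$$
\rho(x)\ge\lambda/R\ge\sqrt{k/\lambda}\ge k/\Lambda.\tag{3.3}
$$

Call a great $q$-sphere $\Pi$ through $x$ *clean for $x$* if $\Pi\cap H\cap B(x,1)\subset B(x,2\rho(x))$. We claim that a uniformly random $\Pi$ through $x$ is clean with probability at least $1/2$.

Indeed, a cap with $\|y_i-x\|\le\rho(x)$ has $\rho_i\le\eta^{1/h}\rho(x)$, and so lies in $B(x,2\rho(x))$. A cap with $u=\|y_i-x\|>\rho(x)$ has $\rho_i\le\eta^{1/h}u$. It meets $\Pi\cap B(x,1)$ with probability at most $C(\rho_i/u)^{p-q}\le C(\rho_i/u)^h$. By the definition of $r(x)$, each dyadic range of $u$ contributes at most $C\eta$. There are $O(\log\lambda)$ such ranges, which proves the claim.

*Step 3: An estimate along clean subspheres.* Let $I(x,\Pi)$ be the $\sigma_\Pi$-integral of $|Q|$ over $(\Pi\cap B(x,1))\setminus(H\cup B(x,r_0))$. We show that, if $\Pi$ is clean for $x$, then
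$$
|Q(x)|\le C\Lambda^qe^{C\Lambda\rho(x)}\big(1+I(x,\Pi)\big).\tag{3.4}
$$
Write $Q=Q'+Q''$, where $Q''$ comes from the classes that are crowded at $x$. Since $2\lambda^2e^k\le e^{2k}$, (3.3) gives $\|Q''\|_\infty\le e^{2\Lambda\rho(x)}$.

Identify the tangent space of $\Pi$ at $x$ with $\mathbb R^q$. Fix a smooth function $0\le\chi\le1$ that equals one for $\|y\|\le1/4$ and vanishes for $\|y\|\ge1/2$, and put
$$
g(y)=Q'\big(y+\sqrt{1-\|y\|^2}\,x\big)\,e^{-\lambda\|y\|^2}\chi(y),\qquad y\in\mathbb R^q.
$$
Its Fourier transform is $\hat g(\xi)=C\int ae_{-\xi}Q'\,\mathrm d\sigma_\Pi$. Here, $a$ is the packet that equals $\sqrt{1-\|y\|^2}\,e^{-\lambda\|y\|^2}\chi(y)$ in these coordinates and vanishes on the opposite hemisphere.

From each cluster that occurs in $Q'$ and is visible from $x$, choose a point $t_0$. Let $\Sigma\subset\mathbb R^q$ be the union of the balls of radius $(3C_2+4)w$ about the points $\pi_{x,\Pi}t_0$. As no class in $Q'$ is crowded at $x$, the volume of $\Sigma$ is at most $C\lambda^{-\kappa}\Lambda^q\log\lambda\le\Lambda^q$.

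If $\xi\notin\Sigma$, each frequency $t$ of $Q'$ satisfies one of the conditions (2.2). For $\|\xi\|\le2R$ this follows from the choice of $\Sigma$. For $\|\xi\|>2R$ it follows from $\|\pi_{x,\Pi}t-\xi\|\ge\|\xi\|/2$. By Lemma 2.3, the contribution of $t$ to $|\hat g(\xi)|$ is therefore at most
$$
e^k\min\big(Ce^{-2k},\,\lambda^C(1+\|\xi\|)^{-12}\big)\le\lambda^Ce^{-k/2}(1+\|\xi\|)^{-3}.
$$
The second entry of the minimum comes from integration by parts, since $\Gamma_je_t\in\mathcal P_\lambda$ is bounded by 2. Summing over $t$, we obtain
$$
|\hat g(\xi)|\le(1+\|\xi\|)^{-3},\qquad\xi\notin\Sigma.\tag{3.5}
$$

Split $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to $\|y\|\le2\rho(x)$. Since $\Pi$ is clean,
$$
E:=1+\|g_2\|_1\le C\big(I(x,\Pi)+e^{2\Lambda\rho(x)}\big).
$$
By (3.5), $|\hat g_1|\le E$ outside $\Sigma$. Through each point of $\mathbb R^q$ passes a line that meets $\Sigma$ in a set of length at most $2\Lambda$. This is trivial for $q=1$, and follows from polar coordinates for $q=2$. On such a line, $\hat g_1$ has spectrum in $[-2\rho(x),2\rho(x)]$. Hence (2.3) with $L=4\Lambda$ gives $|\hat g|\le Ce^{C\Lambda\rho(x)}E$ everywhere. Using this bound on $\Sigma$ and (3.5) elsewhere, Fourier inversion at $y=0$ yields (3.4).

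*Step 4: Regaining control on the smallest caps.* The mean of $I(x,\Pi)$ over all $\Pi$ through $x$ is at most $Cr_0^{q-p}b_j$. Since at least half of these subspheres are clean, (3.4) implies
$$
|Q(x)|\le\lambda^Ce^{C\Lambda\rho(x)},\qquad x\in S.\tag{3.6}
$$

Let $H^*=\{x\in S:r(x)>r_0\}$. For fixed $\Pi$, consider the points $x\in\Pi\cap(H\setminus H^*)$ for which $\Pi$ is clean. Any two of them at distance at most 1 are at distance at most $2r_0$. They therefore form a set of $\sigma_\Pi$-measure at most $Cr_0^q$. Integrate (3.4) over this set, where $\Lambda\rho(x)=\Lambda r_0\le1$, and average over a uniformly random $\Pi$. By Fubini's theorem and the claim in Step 2,
$$
\frac12\int_{H\setminus H^*}|Q|\,\mathrm d\sigma\le C(\Lambda r_0)^q\Big(1+\int_{S\setminus H}|Q|\,\mathrm d\sigma\Big).
$$
Consequently,
$$
\int_{S\setminus H^*}|Q|\,\mathrm d\sigma\le b_j+C\lambda^{4\kappa-\delta}.\tag{3.7}
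$$

Vitali's covering lemma provides finitely many disjoint caps $B(x_l,r_l)$, $l\ge1$, with $x_l\in H^*$ and $r_l=r(x_l)$. For each $x\in H^*$, one of them satisfies
$$
r(x)\le2r_l,\qquad B(x,r(x))\subset B(x_l,5r_l).\tag{3.8}
$$
By disjointness, $\sum r_l^h\le\nu(S)/\eta\le2\lambda^{-\delta}\log^2\lambda$.

*Step 5: Proof of $(B_{j-1})$.* We have $\Gamma_j\Gamma_{j-1}=\Gamma_{j-1}$, and transposing gives $\Gamma_{j-1}\Gamma_j=\Gamma_{j-1}$. Thus
$$
Q_{j-1}=\Gamma_{j-1}(Q\mathbf 1_{S\setminus H^*})+\Gamma_{j-1}(Q\mathbf 1_{H^*})-\Gamma_{j-1}(P_j-P_{j-1}).
$$
By (3.7), the first term has $L^1$-norm at most $(1+\lambda_-^{-\kappa/2})(b_j+C\lambda^{4\kappa-\delta})$.

Suppose $y$ lies in none of the caps $B(x_l,5r_l)$. Then $\|y-x\|\ge r(x)>r_0$ for each $x\in H^*$. By (3.6) and Lemma 2.1, the second term at $y$ is bounded by
$$
\sup_{r\ge r_0}\lambda^C\exp\big((C\Lambda-\lambda^{1-3\kappa})r\big)\le\lambda^{-1}.
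$$

The frequencies of $P_j-P_{j-1}$ belong to classes of stage $j-1$ with $R\ge\lambda$ and $\lambda_-^3<kR^2\le\lambda^3\le\lambda_-^{3+4\kappa}$. Their coefficients are at most $e^k$. By Lemma 2.3(a) at scale $\lambda_-$, the third term is at most $\lambda^{-1}$ at every point from which none of their clusters is visible. For each such class, the $h$-th powers of the radii of the caps in (3.2) sum to at most
$$
C\frac{R^{\beta'}}k\Big(\frac{\lambda_-^{1+5\kappa}}R\Big)^h\le\lambda^{C\kappa}\frac{R^{\beta'}}k\Big(\frac kR\Big)^{h/3}\le\lambda^{-8\delta}.
$$
Take these caps together with the caps $B(x_l,5r_l)$. The $h$-th powers of all radii sum to at most $C\lambda^{-\delta}\log^2\lambda\le\lambda_-^{-\delta}$. Outside these caps, the integral of $|Q_{j-1}|$ is at most $(1+\lambda^{-\kappa/4})b_j=b_{j-1}$.

*Step 6: Proof of $(A_{j-1})$.* Fix $s\in M_{j-1}$, and let
$$
V=\{t-s:t\in M,\ \|t\|\le2\lambda_-,\ t\ne s\}.
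$$
Let $V_1$ consist of the vectors in $V$ of norm at most $\sqrt{k_{j-1}(s)\lambda_-}$, and put $V_2=V\setminus V_1$. From (3.1),
$$
\#V_1\le2\ell_{j-1}(s)=o(\lambda),\qquad\sum_{v\in V_2}\|v\|^{-2}\le C\lambda_-^{-1-\delta}\log\lambda.
$$
Choose a great 2-sphere $\Pi$ and a point $x\in\Pi$ uniformly at random. By rotation invariance, for $v\ne0$ and $u,u'>0$,
$$
\mathbb P\big(\|\pi_{x,\Pi}v\|\le u,\ \|\pi_xv\|\le u'\big)\le C\frac{u^2}{\|v\|^2}\min\Big(1,\frac{u'}{\|v\|}\Big)^{p-2}.\tag{3.9}
$$
We check that each of the following three events has probability $1-o(1)$.

(i) *The hypotheses of Lemma 2.4 hold.* Since $M$ is separated, (3.9) shows that $\|\pi_{x,\Pi}v\|<1/\lambda$ for some $v\in V$ with probability at most $C\lambda^{-2}\#V=o(1)$. Moreover,
$$
\mathbb E\sum_{v\in V_2}\min(\lambda^2,\|\pi_{x,\Pi}v\|^{-2})\le C\lambda_-^{-1-\delta}\log^2\lambda=o(1/\lambda),
$$
so Markov's inequality applies.

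(ii) *Each active $t$ with $\|t\|>2\lambda_-$ satisfies one of the conditions (2.2) with $\xi=s$.* In each cluster that contains such points, fix one of them, $t_0$. Then $\|t_0-s\|\ge R^{1-\kappa}/2$. A failure in this cluster implies $\|\pi_{x,\Pi}(t_0-s)\|\le Cw$ and $\|\pi_x(t_0-s)\|\le2\lambda^{1+3\kappa}$. By (3.9), the probability of a failure in a given class is at most
$$
\lambda^{C\kappa}\,\frac{R^{\beta'}}k\cdot\frac k\lambda\Big(\frac\lambda R\Big)^{p-2}\le\lambda^{-8\delta}.
$$
For $p\ge3$ we used $\beta'\le1-9\delta$, and for $p=2$ we used $R^{\beta'}\le\lambda^{1/2}$. Now sum over the $O(\log\lambda)$ classes.

(iii) *No cap $B(x_l,5r_l)$ meets $\Pi\cap B(x,\sqrt{r_l})$.* The probability of failure is at most $C\sum r_l^{p-1}\le C\sum r_l^h=o(1)$.

Fix $(x,\Pi)$ for which all three events occur, and let $a$ be the packet of Lemma 2.4. By (iii) and (3.8), $\rho(y)\le r_0+2\|y-x\|^2$ for each $y\in\Pi$. Since $\Lambda=o(\lambda)$, (3.6) gives $|aQ|\le\lambda^C$ on $\Pi$.

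We now evaluate $\int ae_{-s}Q\,\mathrm d\sigma_\Pi$ term by term. By (ii), each active term with $\|t\|>2\lambda_-$ contributes at most $e^{-k}$. If $\|t\|\le2\lambda_-$, Taylor's formula places $e_t$ within $e^{-\lambda_-}$ of $\mathcal P_{20\lambda_-}$. Hence $\|\Gamma_je_t-e_t\|_\infty\le3e^{-\lambda_-}$, while $|c_t|\le\exp(\lambda^{1-5\delta})$. Since $a$ annihilates $e_v$ for each $v\in V$,
$$
\int ae_{-s}Q\,\mathrm d\sigma_\Pi=c_s\int a\,\mathrm d\sigma_\Pi+o(1).
$$
It follows that
$$
|c_s|\le\lambda^{C+10\ell_{j-1}(s)}\le\exp\big(\lambda_-^\delta\ell_{j-1}(s)\big)=\exp(k_{j-1}(s)).
$$
This is $(A_{j-1})$, and the induction is complete. ∎

We return to the test. Let $\alpha\in(0,1)$, and write $c_\alpha$ for the $(1-\alpha)$-quantile of the limit null distribution of $T_{n,m}$.

**Corollary 3.2.** *Let $M$ satisfy the assumptions of Theorem 3.1, be symmetric and contain a nonzero point. Suppose that $f_0$ is bounded away from zero, and that $n,m\to\infty$ with $m/(m+n)\to\tau\in[0,1]$. For each $\varepsilon>0$ there is a fixed density $f\ne f_0$ such that $\varphi=\varphi_0$ on $M$ and*
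$$
\limsup\,\mathbb P_f(T_{n,m}>c_\alpha)\le\alpha+\varepsilon.
$$

**Proof.** Choose $s\notin M\cup\{0\}$, and apply Theorem 3.1 to $M\cup\{0,s\}$. The Hahn–Banach theorem gives $g\in L^\infty(\sigma)$ with $\int ge_s\,\mathrm d\sigma=1$ and $\int ge_t\,\mathrm d\sigma=0$ for $t\in M\cup\{0\}$. By symmetry, the real and imaginary parts of $g$ also satisfy the latter equations, and one of them is nonzero. Add a small multiple of it to $f_0$. For any $\eta\in(0,1)$, this produces a density $f\ne f_0$ with $|f/f_0-1|\le\eta$ and $\varphi=\varphi_0$ on $M$.

Regard the complex space $L^2(\mu)$ as a real Hilbert space. The random element $t\mapsto e_t(X_1)-\varphi_0(t)$ is centred under both densities, and its covariance operators satisfy $K_f\le(1+\eta)K_{f_0}$. By the central limit theorem, $T_{n,m}$ converges in distribution to the squared norm of a centred Gaussian element with covariance $\tau K_f+(1-\tau)K_{f_0}$. Comparing eigenvalues shows that this limit is stochastically at most $1+\eta$ times the null limit. The null limit has a continuous distribution, so it suffices to take $\eta$ small. ∎

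## 4. Sparse determining sets

### 4.1. Subsets of the grid

The matching construction is a short consequence of the work of Beurling and Malliavin [1], whose theory was linked to uniqueness pairs in [17]. We use the following part of their theorem. Let $F\not\equiv0$ be entire, of exponential type at most 1, and bounded on $\mathbb R$. Let $I_j$ be disjoint intervals with $|I_j|\to\infty$, each containing at least $b|I_j|$ zeros of $F$, where $b>1/\pi$. Then
$$
\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}<\infty.\tag{4.1}
$$

**Theorem 4.1.** *For each $d\ge2$ there is a symmetric determining set $M\subset\mathbb Z^d$ with $N_M(R)=O(R/\sqrt{\log R})$.*

**Proof.** Put $I_j=[2^j,2^j(1+j^{-1/2}))$. Choose disjoint sets $J_u\subset\mathbb N$, indexed by $u\in\mathbb Z^{d-1}$, with $\sum_{j\in J_u}1/j=\infty$ for each $u$. Let
$$
M=\{\pm(i,u):u\in\mathbb Z^{d-1},\ j\in J_u,\ i\in I_j\cap\mathbb Z\}.
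$$
Then $N_M(R)\le C\sum_{2^j\le R}2^jj^{-1/2}=O(R/\sqrt{\log R})$.

Suppose that the Fourier transform $\hat\nu$ of a measure on $S$ vanishes on $M$. For each $u$, the function $\hat\nu(\cdot,u)$ is entire, of type at most 1, and bounded on $\mathbb R$. The intervals $I_j$, $j\in J_u$, violate (4.1), so this function vanishes identically. Hence $\hat\nu=0$ on $\mathbb Z^d$, and $\nu=0$. ∎

### 4.2. The circle

The next construction exploits curvature. A bump of width $R^{-1/2}$ at a point $u\in S$ can be reproduced by about $\sqrt R\log R$ frequencies near $Ru$. This rests on the bound
$$
\big|\exp\big(R(\cos\theta-1)-\mathrm iR\cos\theta\big)\big|\le\exp\Big(R\big(\sqrt{\cosh(2\operatorname{Im}\theta)}-1\big)\Big)\le C,\tag{4.2}
$$
valid for $R\ge1$ and $|\operatorname{Im}\theta|\le R^{-1/2}$, and on the following lemma.

**Lemma 4.2.** *Let $\eta>0$ be sufficiently small, and let $b$ be $2\pi$-periodic and holomorphic in $|\operatorname{Im}\theta|<\eta$, with $|b|\le1$. For each $D\in\mathbb N$, some linear combination of the functions $\exp(\mathrm i(k\cos\theta\pm\sin\theta))$, with integers $|k|\le D$, approximates $b$ uniformly on $\mathbb R$ within $C\eta^{-2}e^{-c\eta D}$. If $b$ is even, the functions $\exp(\mathrm ik\cos\theta)$ may be used instead.*

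**Proof.** Let $b$ be even, and let $G$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. Then $b(\theta)=b_0(\cos\theta)$, where $b_0$ is holomorphic in the ellipse $\{G<\eta\}$. The map $\Phi(u)=\arcsin(u\sin1)$ is holomorphic near $[-1,1]$ and maps this interval onto itself. By the maximum principle, $G\circ\Phi\le CG$ on a fixed ellipse. So $b_0\circ\Phi$ is holomorphic and bounded by one on $\{G<c\eta\}$. Its Chebyshev series, truncated at degree $D$, has error at most $C\eta^{-1}e^{-c\eta D}$. Substituting $u=\sin(\cos\theta)/\sin1$ proves the even case.

In general, $b(\theta)=\cos(\sin\theta)b_1(\theta)+\sin(\sin\theta)b_2(\theta)$, where $b_1$ and $b_2$ are even. They are holomorphic in the strip, because the odd part of $b$ vanishes on $\pi\mathbb Z$. By the maximum principle they are bounded by $C/\eta$, and the even case applies. ∎

We first replace the constant function by a periodic array of narrow peaks, a device known from Menshov-type representation theorems (see, e.g., [12]). The peaks are then reproduced at much higher frequencies.

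**Theorem 4.3.** *For $d=2$ there is a symmetric, separated, determining set $M$ with $N_M(R)=O(R^{2/3}\log^3R)$.*

**Proof.** Fix $s\in\mathbb Z^2$. Let $a\ge4\|s\|$ be a large odd multiple of $\pi$, and put $R=a^6$ and $L=\log R$. All approximations below are uniform on $S$, as $a\to\infty$. By Poisson summation,
$$
G(x):=\sum_{k\in\mathbb Z}e^{-k^2/(2a^4)}e^{\mathrm ikax_1}=\sqrt{2\pi}\,a^2\sum_{j\in\mathbb Z}\exp\big(-a^4(ax_1-2\pi j)^2/2\big).
$$
The first series shows that $e_s-e_sG$ is within $o(1)$ of the span of the exponentials with frequencies in
$$
F_1=\{\pm s+(ka,0):0<|k|\le a^2L\}.
$$

We turn to $e_sG$. Let $J=2\lceil\sqrt RL\rceil$, and for $1\le l\le J$ put $\theta_l=2\pi l/J$ and $u_l=(\cos\theta_l,\sin\theta_l)$. Let $\phi_l(x)=c_R\exp(R(u_l^\top x-1))$, where $c_R\le1$ is chosen so that $\int\phi_l\,\mathrm d\sigma=1/J$. The $k$-th Fourier coefficient of $\exp(R(\cos\theta-1))$ is $O(e^{-|k|/\sqrt R})$. It follows that $\sum_l\phi_l=1+O(R^{-3/2})$.

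Call $l$ *relevant* if $\operatorname{dist}(a\cos\theta_l,2\pi\mathbb Z)\le2L/a^2$. For any other $l$, we have $G\phi_l\le Ca^2e^{-L^2/2}$, as is seen by distinguishing whether or not $\|x-u_l\|\le L/\sqrt R$. Hence
$$
e_sG=\sum_{l\text{ relevant}}e_sG\phi_l+o(1).
$$
The numbers $2\pi j/a$ have distance at least $\pi/a$ from $\pm1$. So the number of relevant indices is at most
$$
CL^2\sum_{|2\pi j|<a}\big(1-|2\pi j|/a\big)^{-1/2}\le CaL^2.
$$

Regard $e_sG\phi_le_{-Ru_l}$ as a function of the angle $\theta$ measured from $u_l$. By (4.2) and the first series for $G$, it is bounded by $Ca^2$ in the strip $|\operatorname{Im}\theta|<R^{-1/2}$. Lemma 4.2 with $D=\lceil C\sqrt RL\rceil$ approximates it within $1/R$. Thus $e_sG$ is within $o(1)$ of the span of the exponentials with frequencies in
$$
F_2=\{(R+k)u_l\pm u_l^\perp:|k|\le D,\ l\text{ relevant}\},
$$
where $u_l^\perp$ is a unit vector orthogonal to $u_l$.

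For large $a$, the set $F=F_1\cup F_2$ is symmetric, lies in $\{a/2\le\|t\|\le2R\}$, and has mutual distances at least 1. The set $F_2$ has at most $Ca^4L^3=CR^{2/3}L^3$ points, all of norm at least $R/2$. Moreover, $N_{F_1}(r)\le C\min(r/a,a^2L)\le Cr^{2/3}L^{1/3}$. Hence $N_F(r)\le Cr^{2/3}\log^3r$ for $r\ge2$, with an absolute constant.

Let $s_1,s_2,\dots$ visit each point of $\mathbb Z^2$ infinitely often. Choose admissible parameters with $a_{i+1}\ge a_i^7$, and let $M$ be the union of the resulting sets $F$. It is symmetric and separated, and it has the required growth. Each $e_s$, $s\in\mathbb Z^2$, is a uniform limit of linear combinations of the $e_t$, $t\in M$. Since $\mathbb Z^2$ is determining, so is $M$. ∎

**Remark 4.4.** In every dimension, $O(R^{1/2}\log R)$ frequencies suffice to distinguish all *continuous* densities. Let $(u_i)$ visit each point of a countable dense subset of $S$ infinitely often, put $R_i=4^i$, and let
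$$
M=\{\pm(R_i+k)u_i:i\ge i_0,\ k\in\mathbb Z,\ |k|\le C\sqrt{R_i}\log R_i\}.
$$
This set is separated for large $i_0$. By (4.2) and the even case of Lemma 4.2, the von Mises–Fisher density with mean direction $u_i$ and concentration $R_i$ is within $o(1)$ of the span of the $e_t$, $t\in M$. A continuous function that annihilates this span therefore vanishes on a dense set. So for $d\ge5$ and continuous $f_0$, the alternatives in Corollary 3.2 cannot in general be chosen continuous.

## 5. Discussion

Let $\beta^*(d)$ be the infimum of all $\beta$ for which some symmetric, separated, determining set satisfies $N_M(R)=O(R^\beta)$. Our results give the following bounds.

| $d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| $\beta^*(d)$ | $\le2/3$ | in $[1/3,1]$ | in $[1/2,1]$ | in $[2/3,1]$ | $=1$ |

The lower bounds hold for every choice of the weights $\mu$. A larger artificial sample does not help, since the two CFs agree exactly on $M$. The constructions concern consistency only, and we make no claim about their finite-sample power.

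We have not determined $\beta^*(d)$ for $d\le5$, and we have no positive lower bound for the circle. For $d\ge6$, the optimal growth within the range $R^{1+o(1)}$ remains open. Separation enters the proof of Theorem 3.1 only in Step 6(i), and we do not know whether it can be dropped.
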